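# Improved convergence rates for smoothing splines via residual basis sampling

Claude

*Autonomous unpublished manuscript*

## Summary

Basis sampling makes smoothing splines affordable in large samples, and existing theory shows that it can preserve the convergence rate of the full basis estimator. We show that sampling guided by the responses can improve that rate. Basis functions are drawn one at a time from a random pool, with probabilities determined by the current residuals, and the ordinary penalized least squares criterion is minimized over their span. Assuming polynomial eigenvalue growth, a moment condition on the eigenfunctions, sub-Gaussian errors and a large enough pool, we prove an oracle inequality without logarithmic factors. Its variance term is proportional to the number of sampled basis functions, and it allows roughness to be measured in an $L_\tau$ norm with $\tau<2$. Given a bound on the sub-Gaussian constant, the number of basis functions can be chosen from the data. For thin-plate splines with a design density bounded above and below, the estimator attains the minimax rate over a range of Sobolev classes of functions supported inside the domain. On those classes whose integrability index is below two, and under Gaussian errors, every linear estimator is slower by a power of the sample size. This includes the full basis spline with any penalty parameter that does not depend on the responses.

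*Some key words*: Basis selection; Greedy algorithm; Nonparametric regression; Oracle inequality; Reproducing kernel Hilbert space; Spatial inhomogeneity.

## 1. Introduction

Suppose that we observe

$$y_i=\eta_0(x_i)+\epsilon_i\qquad(i=1,\ldots,n),\tag{1}$$

where the $x_i$ are independent with density $f_X$ on $\mathcal X\subset\mathbb R^d$. The errors $\epsilon_i$ are independent and identically distributed, are independent of the $x_i$, and have mean zero and variance $\sigma^2$. A smoothing spline estimates $\eta_0$ by minimizing

$$\mathrm{PLS}(\eta)=\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta)\tag{2}$$

over a reproducing kernel Hilbert space $\mathcal H=\mathcal N_J\oplus\mathcal H_J$ (Wahba, 1990; Gu, 2013). The null space $\mathcal N_J$ of the quadratic penalty $J$ has finite dimension $m_0$. On $\mathcal H_J$ the penalty is the squared norm, and the reproducing kernel is $R_J$. A leading example is the thin-plate penalty of order $m>d/2$,

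$$J(\eta)=\sum_{\nu_1+\cdots+\nu_d=m}\frac{m!}{\nu_1!\cdots\nu_d!}\int_{\mathcal X}\left(\frac{\partial^m\eta}{\partial x_1^{\nu_1}\cdots\partial x_d^{\nu_d}}\right)^2\mathrm dx.\tag{3}$$

The exact minimizer involves $n$ basis functions $R_J(x_i,\cdot)$ and generally costs $O(n^3)$ operations, so it is common to retain only $n^*\ll n$ of them. Let $r$ be the growth exponent of the eigenvalues of $J$, and let $p\in[1,2]$ be the smoothness of $\eta_0$ on the scale of these eigenvalues. The full basis estimator then has squared error of order $n^{-pr/(pr+1)}$. Gu & Kim (2002) retained this rate by sampling slightly more than $n^{2/(pr+1)}$ basis functions uniformly. Ma et al. (2015) proposed sampling within slices of the response, and their main theorem gives the same rate for the same $n^*$.

Later work has reduced $n^*$. Under additional conditions, space-filling selection needs slightly more than $n^{1/(pr+1)}$ basis functions (Meng et al., 2020; see also Meng et al., 2022). For Nyström approximations, order $n^{1/(pr+1)}\log n$ suffices when leverage scores are used or are uniformly bounded at the appropriate order (Rudi et al., 2015), and Wang & Wang (2026) treat wider ranges of smoothness. Gaussian sketches need no logarithmic factor (Yang et al., 2017). All of these results match the full basis rate. Except for slicing, the selection rules also ignore the responses, so for a given $\lambda$ the estimators are linear.

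Linear estimators are known to be suboptimal when roughness is unevenly distributed over the domain (Nemirovskii et al., 1985; Donoho & Johnstone, 1998). Total variation penalties overcome this in one dimension (Mammen & van de Geer, 1997), and well-placed kernel translates have the necessary approximation power in several dimensions (DeVore & Ron, 2010). Forward selection of the functions $R_J(x_i,\cdot)$ was proposed with this aim by Luo & Wahba (1997), and Smola & Bartlett (2001) selected greedily from random candidates. Barron et al. (2008) gave statistical rates for greedy regression over general dictionaries, while Siegel & Xu (2022) and Li & Siegel (2024) obtained faster approximation rates for compact dictionaries without noise.

In this paper we replace the slices of Ma et al. (2015) by sampling probabilities built from residuals, keeping their criterion and their basis functions. With sub-Gaussian errors and a large enough pool of candidates, their theorem is strengthened in two ways. The variance term $n^{-1}\lambda^{-1/r}$ becomes $n^*/n$, and the smoothness assumption is relaxed from an $L_2$ to an $L_\tau$ condition, for a range of $\tau\in(1,2]$. For thin-plate splines and the classes described in § 5, the resulting rate is minimax optimal and, when $\tau<2$, polynomially faster than that of any linear estimator. We know of no earlier guarantee of this kind for a multivariate smoothing spline on a sampled basis. As a by-product, their rate is recovered under their own assumptions with order $n^{1/(pr+1)}$ basis functions.

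## 2. Effective model spaces and basis updates

Write $R_z=R_J(z,\cdot)$, and let $P$ be the projection onto $\mathcal H_J$, so that $J(R_z,h)=(Ph)(z)$. For sampled points $x_1^*,\ldots,x_k^*$, the effective model space is

$$\mathcal H_k=\mathcal N_J+\operatorname{span}\{R_{x_1^*},\ldots,R_{x_k^*}\},\qquad\mathcal H_0=\mathcal N_J.$$

Let $\hat\eta_{(k)}$ minimize (2) over $\mathcal H_k$, and put $F_k=\mathrm{PLS}(\hat\eta_{(k)})$. We use the notation

$$(f,h)_n=\frac1n\sum_{i=1}^nf(x_i)h(x_i),\qquad Q(f,h)=(f,h)_n+\lambda J(f,h),\qquad Q(h)=Q(h,h),$$

and define $(y,h)_n$ and $(\epsilon,h)_n$ analogously.

The linear functional $\Lambda_k(h)=(y-\hat\eta_{(k-1)},h)_n-\lambda J(\hat\eta_{(k-1)},h)$ vanishes on $\mathcal H_{k-1}$, and

$$\mathrm{PLS}(\hat\eta_{(k-1)}+h)=F_{k-1}-2\Lambda_k(h)+Q(h).\tag{4}$$

Define

$$u_k(z)=\Lambda_k(R_z),\qquad v_k(z)=\min_{h\in\mathcal H_{k-1}}Q(R_z-h).\tag{5}$$

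Thus $u_k$ is a smoothed residual, and $v_k(z)$ measures how much of $R_z$ is new. If $v_k(z)=0$ then $u_k(z)=0$. Otherwise, by (4), adding $R_z$ to $\mathcal H_{k-1}$ lowers the criterion by $u_k(z)^2/v_k(z)$.

## 3. Sampling of basis functions

### 3·1. *Uniform and sliced sampling*

Uniform sampling draws the $x_k^*$ at random from the observed predictors. The scheme of Ma et al. (2015) partitions the range of the responses and draws at random within each part; we denote its estimator by $\hat\eta_A$. Slicing directs basis functions to places where the response takes unusual values. Residuals instead indicate where the current fit is inadequate, and they change as the fit improves.

### 3·2. *Residual sampling*

Fix a power $a\geqslant2$ and a pool size $M\leqslant n$.

*Step* 1. Take the candidates $z_j=x_j$ $(j=1,\ldots,M)$, and minimize (2) over $\mathcal H_0$.

*Step* 2. At stage $k\geqslant1$, compute for every candidate

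$$w_k(z_j)=\{u_k(z_j)^2+v_k(z_j)/n\}^{1/2}.\tag{6}$$

*Step* 3. Set $x_k^*=z_j$ with probability proportional to $w_k(z_j)^a$, and minimize (2) over $\mathcal H_k$. If all the weights vanish, the pool is exhausted and $\mathcal H_k=\mathcal H_{k-1}$.

*Step* 4. Repeat Steps 2 and 3, and return $\hat\eta_{(n^*)}$.

The first term in (6) follows the signal. The second keeps the rule close to one that never sees the responses, and this limits the amount of noise that can be fitted. That response-free rule samples in proportion to $v_k^{a/2}$; for $a=2$ it is a form of randomly pivoted Cholesky (Chen et al., 2025). Deterministic rules that combine residuals with a quantity like $v_k$ were studied for interpolation by Wenzel et al. (2023).

The number of basis functions may be selected from the data. Put

$$\Delta_k=F_{k-1}-F_k,\qquad L_k=\sum_{t=1}^k\log(1+n\Delta_t),$$

and, for a constant $\kappa$ and an upper limit $\bar k$, let

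$$\hat k\in\operatorname*{arg\,min}_{0\leqslant k\leqslant\bar k}\{F_k+\kappa(k+L_k)/n\}.\tag{7}$$

### 3·3. *Computation*

Let $e_k$ be the component of $R_{x_k^*}$ that is $Q$-orthogonal to $\mathcal H_{k-1}$, scaled so that $Q(e_k)=1$. With $c_k=u_k(x_k^*)/v_k(x_k^*)^{1/2}$,

$$\hat\eta_{(k)}=\hat\eta_{(k-1)}+c_ke_k,\quad u_{k+1}(z)=u_k(z)-c_kQ(e_k,R_z),\quad v_{k+1}(z)=v_k(z)-Q(e_k,R_z)^2.$$

Since $Q(e_k,R_z)=(e_k,R_z)_n+\lambda(Pe_k)(z)$, each stage costs $O(nM)$ operations, and the total is $O(nMn^*)$. This is less than the $O(nM^2)$ cost of fitting the whole pool, though more than the $O(nn^{*2})$ cost of fitting $n^*$ prespecified basis functions.

## 4. Convergence rates for function estimation

### 4·1. *Regularity conditions*

Let $V(f,h)=\int fhf_X\,\mathrm dx$ and $V(h)=V(h,h)$. Write $|\cdot|_a$ for the norm of $L_a(f_X)$ and $|h|_{a,M}=\{M^{-1}\sum_j|h(z_j)|^a\}^{1/a}$, with the same notation for vectors in $\mathbb R^M$. For $0<\mu\leqslant1$, put $\|h\|_\mu^2=(V+\mu J)(h)$. The letter $C$ denotes constants that may change from line to line.

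*Condition* 1. The norm $\|\cdot\|_1$ is equivalent to that of $\mathcal H$, and $V$ is completely continuous with respect to $J$.

There are then $\phi_\nu\in\mathcal H$ and $\rho_\nu\uparrow\infty$ such that $V(\phi_\nu,\phi_{\nu'})=\delta_{\nu\nu'}$ and $J(\phi_\nu,\phi_{\nu'})=\rho_\nu\delta_{\nu\nu'}$ (Gu, 2013, § 9.1). The first $m_0$ eigenfunctions span $\mathcal N_J$. Every $h\in\mathcal H$ equals $\sum_\nu h_\nu\phi_\nu$, where $h_\nu=V(h,\phi_\nu)$ and the series converges in $\mathcal H$.

*Condition* 2. There are $r>1$ and $\beta>0$ such that $\rho_\nu\geqslant\beta\nu^r$ for $\nu>m_0$.

*Condition* 3. For some $b\in[4,\infty]$, the function $\ell_\mu(x)=\sum_\nu\phi_\nu(x)^2/(1+\mu\rho_\nu)$ satisfies $|\ell_\mu|_{b/2}\leqslant C\mu^{-1/r}$ for $0<\mu\leqslant1$.

Ma et al. (2015) assume that $\operatorname{var}\{\phi_\nu(X)\phi_{\nu'}(X)\}$ is uniformly bounded. By Minkowski's inequality and Condition 2, their assumption implies Condition 3 with $b=4$. For thin-plate splines we verify Condition 3 with $b=\infty$. Since $\ell_\mu(x)=\sup_hh(x)^2/\|h\|_\mu^2$, the condition gives

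$$|h|_b^2\leqslant C\mu^{-1/r}\|h\|_\mu^2\qquad(h\in\mathcal H).\tag{8}$$

The faster rates require light tails.

*Condition* 4. For some $\sigma_1>0$ and all real $t$, $E\exp(t\epsilon_1)\leqslant\exp(\sigma_1^2t^2/2)$.

Throughout, the sampling power is fixed with $2\leqslant a<b$, and

$$\tau=\frac a{a-1},\qquad\theta=\frac{1-2/a}{1-2/b},\qquad\zeta=\max\left\{2,\left(\frac2a-\frac2b\right)^{-1}\right\},\qquad c=\frac2{1-2/b}.$$

We call $g\in L_\tau(f_X)$ a source of $f\in\mathcal H$ if $J(f,h)=\int ghf_X\,\mathrm dx$ for all $h\in\mathcal H$. For the penalty (3) and a smooth $f$ with compact support in $\mathcal X$, a source is $(-\nabla^2)^mf/f_X$. When $\tau<2$, a source may have peaks that are not square integrable.

The squared bias of the population smoothing spline at $f$ is

$$B_\lambda(f)=\sum_\nu\frac{\lambda^2\rho_\nu^2f_\nu^2}{1+\lambda\rho_\nu}=\sup_{h\neq0}\frac{\lambda^2J(f,h)^2}{\|h\|_\lambda^2}.$$

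If $g$ is a source of $f$, then Hölder's inequality, the bound $|h|_a\leqslant|h|_2^{1-\theta}|h|_b^\theta$ and (8) give

$$B_\lambda(f)\leqslant\lambda^2|g|_2^2,\qquad B_\lambda(f)\leqslant C\lambda^{2-\theta/r}|g|_\tau^2.\tag{9}$$

### 4·2. *Convergence rates*

Proofs are collected in the Appendix. Let $\mathcal E$ be the event that $\|h\|_\lambda^2/2\leqslant Q(h)\leqslant3\|h\|_\lambda^2/2$ for all $h\in\mathcal H$. Its probability tends to one when $n\lambda^{2/r}\to\infty$, by Lemma A1.

Our first lemma shows that a small effective model space competes with every combination of the candidates. Its recursion and its use of a determinant adapt the analyses of the orthogonal greedy algorithm by Siegel & Xu (2022) and Li & Siegel (2024).

**Lemma 1.** *Assume Conditions 1–3 and $\lambda\leqslant1$. For $1\leqslant k\leqslant\lambda^{-1/r}$ there are random variables $Z_k\geqslant0$, with $E(Z_k1_{\mathcal E})\leqslant C$, such that on $\mathcal E$*

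$$F_k\leqslant\mathrm{PLS}(\tilde f)+k/n+4k^{-2r}Z_k|\gamma|_{\tau,M}^2$$

*for every $\tilde f=\xi+M^{-1}\sum_j\gamma_jR_{z_j}$ with $\xi\in\mathcal N_J$ and $\gamma\in\mathbb R^M$.*

The second lemma bounds the price of having looked at the responses. The principle that selection bias is controlled by the information used in selecting is due to Russo & Zou (2016). Here that information is bounded by a multiple of the observable quantity $L_k$.

**Lemma 2.** *Assume Condition 4, and let $f$ be a nonrandom function. Let $\Xi_k$ be the squared Euclidean length of the projection of $(\epsilon_1,\ldots,\epsilon_n)$ onto the vectors $\{h(x_1),\ldots,h(x_n)\}$ with $h\in\mathcal H_k+\operatorname{span}\{f\}$. Then there is a nonnegative $Y_0=O_p(1)$ such that*

$$\Xi_k\leqslant\sigma_1^2(2aL_k+5k)+Y_0\qquad\text{for all }k\geqslant0.$$

For comparison we recall the earlier result, which is not used in our proofs. It assumes that

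$$\sum_\nu\rho_\nu^pV(\eta_0,\phi_\nu)^2<\infty.\tag{10}$$

**Theorem 1** (Ma et al., 2015, Theorem 3). *Assume Conditions 1 and 2, the uniform variance bound in § 4·1, and that $\eta_0\in\mathcal H$ satisfies (10) for some $p\in[1,2]$. If $\lambda\to0$ and $n^*\lambda^{2/r}\to\infty$, then $\|\hat\eta_A-\eta_0\|_\lambda^2=O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$.*

In our main result, $\eta_0$ need only be square integrable. The objects $\eta_0$, $f$, $g$ and $\Omega$ are nonrandom but may vary with $n$, so the bounds are uniform over classes of functions.

**Theorem 2.** *Assume Conditions 1–3. Let $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, and let $q$ be an integer with $1\leqslant q\leqslant\lambda^{-1/r}$ and $M/q^2\to\infty$. Let $f\in\mathcal H$ have a source $g$ with $|g|_\tau\leqslant\Omega$, and suppose that either $M\geqslant q^\zeta$ or $q|g|_c^2\leqslant M\Omega^2$. Put*

$$A=\frac qn+V(f-\eta_0)+B_\lambda(f)+q^{-2r}\Omega^2.\tag{11}$$

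(i) *For any $n^*\geqslant q$, we have $\|\hat\eta_{(n^*)}-f\|_\lambda^2=O_p(A+n^{-1}\lambda^{-1/r})$.*

(ii) *If also Condition 4 holds, $q\geqslant\log n$ and $V(\eta_0)=O(1)$, then*

$$\|\hat\eta_{(q)}-f\|_\lambda^2=O_p(A),\qquad V(\hat\eta_{(q)}-\eta_0)=O_p(A).$$

(iii) *Under the assumptions of* (ii), *if (7) is used with $\bar k\geqslant q$ and a fixed $\kappa\geqslant20a\sigma_1^2$, then both bounds in* (ii) *hold for $\hat\eta_{(\hat k)}$, and $\hat k=O_p(nA)$.*

Part (i) recovers the conclusion of Theorem 1 with only a finite error variance. The requirement previously placed on the basis now falls on the pool, and the basis can be of the order of its square root.

**Corollary 1.** *Assume Conditions 1–3 and that $\eta_0\in\mathcal H$ satisfies (10) for some $p\in[1,2]$. If $\lambda\to0$, $M\lambda^{2/r}\to\infty$ and $\liminf n^*\lambda^{1/r}>0$, then*

$$\|\hat\eta_{(n^*)}-\eta_0\|_\lambda^2=O_p(n^{-1}\lambda^{-1/r}+\lambda^p).$$

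The gain in rate comes from parts (ii) and (iii). Their variance term does not involve $\lambda$, so $\lambda$ can be made small enough for $B_\lambda(f)$ to be negligible. The placement of the basis functions then governs the smoothing.

For $0<s\leqslant2$ and a fixed $C_0$, let $\mathcal F_{a,s}$ consist of the functions $\eta$ with $V(\eta)\leqslant C_0$ such that, for each $\mu\in(0,1]$, some $f$ with source $g$ satisfies

$$V(\eta-f)+\mu^2|g|_\tau^2\leqslant C_0\mu^s.$$

Interpolation classes of this type are used by Barron et al. (2008). Truncating the eigenfunction expansion at $\mu\rho_\nu\leqslant1$ shows that any $\eta_0\in\mathcal H$ satisfying (10) lies in $\mathcal F_{a,p}$ for large enough $C_0$.

**Corollary 2.** *Assume Conditions 1–4, $\zeta<sr+1$ and*

$$s(2r-\theta)>2+\theta/r.\tag{12}$$

*Take $\lambda=(n^{-1}\log n)^{r/2}$, $q=\lceil n^{1/(sr+1)}\rceil$ and $M\leqslant n$ with $M/q^\zeta\to\infty$. Then, uniformly over $\eta_0\in\mathcal F_{a,s}$,*

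$$V(\hat\eta_{(q)}-\eta_0)=O_p\{n^{-sr/(sr+1)}\}.$$

*The same holds for $\hat\eta_{(\hat k)}$, with $\hat k=O_p(q)$, if $\bar k\geqslant q$ and $\kappa\geqslant20a\sigma_1^2$ is fixed.*

Neither $\lambda$ nor (7) involves $s$. A single estimator therefore attains these rates for all admissible $s$ for which $M$ and $\bar k$ are large enough.

When $s=2$, inequality (12) follows from $\zeta<2r+1$. Indeed $\theta\leqslant1-1/\zeta<2r/(2r+1)$, so $(2r+1)(2r-\theta)>4r^2>4r$, which is (12). Under the eigenfunction assumption of Ma et al. (2015), we may thus take $a=12/5$ for every $r>1$, since then $\zeta=3$. Their best rate, $n^{-2r/(2r+1)}$, requires $\eta_0$ to have a source in $L_2$. With sub-Gaussian errors, a source in $L_{12/7}$ now suffices. Larger values of $r$ or $b$ allow smaller $\tau$.

## 5. Thin-plate spline example

Let $\mathcal X$ be a bounded connected open set with Lipschitz boundary, and let $f_X$ be bounded above and away from zero on $\mathcal X$. Take the penalty (3) and $r=2m/d>1$. Fix $0<s\leqslant2$ and $0\leqslant\theta<1$, and set

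$$a=\frac2{1-\theta},\qquad\frac1{\tau_s}=\frac12+\frac{s\theta}4.$$

Let $\mathcal W$ be the set of functions that are supported in a fixed closed cube $\mathcal X_0\subset\mathcal X$ and have norm at most one in the Bessel potential space $H^{ms}_{\tau_s}(\mathbb R^d)$. For integer $ms$, this is the Sobolev space of functions with $ms$ derivatives in $L_{\tau_s}$.

We call an estimator linear if it has the form $\sum_iy_il_i$. The functions $l_i\in L_2(f_X)$ may depend on the predictors and on independent randomization, but not on the responses.

**Theorem 3.** (i) *Assume Condition 4 and (12). Take $\lambda$ and $q$ as in Corollary 2, and $\min(n,q^3)\leqslant M\leqslant n$. Then the conclusions of Corollary 2 hold uniformly over $\mathcal W$. In particular,*

$$V(\hat\eta_{(q)}-\eta_0)=O_p\{n^{-sr/(sr+1)}\}.$$

(ii) *Let the errors be Gaussian with $\sigma>0$, and put $s'=s\{1-\theta/(2r)\}$. There is $c_0>0$ such that, for all large $n$ and every linear estimator $\tilde\eta$,*

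$$\sup_{\eta_0\in\mathcal W}\operatorname{pr}\{V(\tilde\eta-\eta_0)\geqslant c_0n^{-s'r/(s'r+1)}\}\geqslant1/48.$$

The rate in (i) is $n^{-2ms/(2ms+d)}$. It is minimax optimal under Gaussian errors, because $\mathcal W$ contains the sums of bumps that give the classical lower bound for smoothness $ms$ (Stone, 1982). Part (ii) is the phenomenon found by Nemirovskii et al. (1985) and Donoho & Johnstone (1998); we include a proof for the present random design.

For $\theta>0$ we have $s'<s$, so residual sampling is faster by a power of $n$. The comparison covers the full basis spline and splines on uniform, space-filling or leverage-based samples of any size, provided that $\lambda$ does not depend on the responses. Theorem 1 gives $\hat\eta_A$ the same bound as the full basis spline, so it cannot deliver the rate in (i) on $\mathcal W$.

Condition (12) holds for all $\theta<1$ if $r\geqslant2$ and $s\geqslant1$, or if $r\geqslant5/4$ and $s=2$. For the usual bivariate spline, with $m=d=2$, the choice $\theta=4/5$ gives the following orders.

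| Smoothness of $\eta_0$ | Squared error, residual sampling | Basis functions | Lower bound, linear estimators |
|---|---|---|---|
| Two derivatives in $L_{10/7}$ | $n^{-2/3}$ | $n^{1/3}$ | $n^{-8/13}$ |
| Four derivatives in $L_{10/9}$ | $n^{-4/5}$ | $n^{1/5}$ | $n^{-16/21}$ |

Our upper bounds concern the sampling rule of § 3·2, and we do not determine whether slicing can attain them. The constants depend on $a$, so the endpoint $\tau=1$ is not covered. Part (ii) does not apply when $\lambda$ is chosen by crossvalidation. We have not studied finite-sample performance.

## Appendix

### A·1. *Two auxiliary lemmas*

The first lemma is standard; see Gu (2013, Ch. 9).

**Lemma A1.** *Assume Conditions 1–3. If $N\leqslant n$ and $N\mu^{2/r}\to\infty$, then*

$$\sup_{h\neq0}\left|\frac1N\sum_{i=1}^Nh(x_i)^2-V(h)\right|\Big/\|h\|_\mu^2=o_p(1).$$

*Proof.* The functions $\phi_\nu/(1+\mu\rho_\nu)^{1/2}$ form an orthonormal basis for $\|\cdot\|_\mu$. The supremum is at most the Hilbert–Schmidt norm of the centred quadratic form in this basis. The expected square of that norm is at most $N^{-1}|\ell_\mu|_2^2\leqslant CN^{-1}\mu^{-2/r}$. ∎

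**Lemma A2.** *Under the assumptions common to all parts of Theorem 2, let $\mu=q^{-r}$. There is $\tilde f=\xi+M^{-1}\sum_j\gamma_jR_{z_j}$, with $\xi\in\mathcal N_J$, that depends on the data only through the candidates and satisfies*

$$|\gamma|_{\tau,M}=O_p(\Omega),\qquad\|\tilde f-f\|_\mu=O_p(\mu\Omega).$$

*Proof.* Let $b'$ be the exponent conjugate to $b$, so that $b'\leqslant\tau\leqslant c$. We first write $g=g_1+g_2$ with

$$|g_1|_\tau\leqslant\Omega,\qquad|g_1|_c^2/M\leqslant\Omega^2/q,\qquad|g_2|_{b'}^2\leqslant\Omega^2/q.\tag{A1}$$

If $q|g|_c^2\leqslant M\Omega^2$, take $g_1=g$. Otherwise $M\geqslant q^\zeta$, and we take $g_1=g1(|g|\leqslant\Omega M^{1/\tau})$. Then

$$|g_1|_c^2\leqslant\Omega^2M^{2/\tau-2/c},\qquad|g_2|_{b'}^2\leqslant\Omega^2M^{2/\tau-2/b'}.$$

Since $2/\tau-2/c-1=2/\tau-2/b'=-(2/a-2/b)\leqslant-1/\zeta$, (A1) follows.

Define

$$\Theta(h)=\int ghf_X\,\mathrm dx-\frac1M\sum_jg_1(z_j)h(z_j),$$

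and let $\|\Theta\|$ be its norm dual to $\|\cdot\|_\mu$. The contribution of $g_2$ to $\|\Theta\|$ is at most $|g_2|_{b'}|\ell_\mu|_{b/2}^{1/2}$. Expanding in the basis of Lemma A1, the contribution of $g_1$ has second moment at most

$$\frac1M\int g_1^2\ell_\mu f_X\,\mathrm dx\leqslant\frac1M|g_1|_c^2|\ell_\mu|_{b/2}.$$

Condition 3 gives $|\ell_\mu|_{b/2}\leqslant Cq$, so $E\|\Theta\|^2\leqslant C\Omega^2$ by (A1).

Since $M/q^2\to\infty$, Lemma A1 shows that, with probability tending to one, $|h|_{2,M}^2+\mu J(h)$ lies between $\|h\|_\mu^2/2$ and $3\|h\|_\mu^2/2$ for all $h$. On this event the Riesz theorem provides $\chi\in\mathcal H$ with

$$\Theta(h)=\frac1M\sum_j\chi(z_j)h(z_j)+\mu J(\chi,h)\qquad(h\in\mathcal H).$$

Taking $h=\chi$ gives $\|\chi\|_\mu\leqslant2\|\Theta\|$ and $|\chi|_{2,M}\leqslant2\|\Theta\|$.

Set $\tilde f=f-\mu\chi$ and $\gamma_j=g_1(z_j)+\chi(z_j)$. Then $J(\tilde f,h)=M^{-1}\sum_j\gamma_jh(z_j)$ for all $h\in\mathcal H$. Restricting to $h\in\mathcal H_J$ shows that $P\tilde f=M^{-1}\sum_j\gamma_jR_{z_j}$. Finally, $|\gamma|_{\tau,M}\leqslant|g_1|_{\tau,M}+|\chi|_{2,M}$ and $E|g_1|_{\tau,M}^\tau\leqslant\Omega^\tau$. ∎

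### A·2. *Proof of Lemma 1*

Put

$$W_t=|w_t|_{a,M},\qquad\omega_t=\frac{W_t}{w_t(x_t^*)},\qquad\pi_t=\omega_t^2v_t(x_t^*),\qquad Z_k=k^{2r-1}\Big(\prod_{t=1}^k\pi_t\Big)^{1/k}.$$

At stages where the pool is exhausted, set $\omega_t=\pi_t=0$. We work on $\mathcal E$, where $Q$ is an inner product.

*The inequality.* If the pool is exhausted by stage $k$, then $\tilde f\in\mathcal H_k$ and there is nothing to prove. Otherwise let $\Gamma=|\gamma|_{\tau,M}$ and $G_t=F_t-\mathrm{PLS}(\tilde f)-t/n$. By (4) and Hölder's inequality,

$$G_{t-1}\leqslant2\Lambda_t(\tilde f)=\frac2M\sum_j\gamma_ju_t(z_j)\leqslant2\Gamma W_t.$$

By (6),

$$G_{t-1}-G_t=\Delta_t+\frac1n=\frac{w_t(x_t^*)^2}{v_t(x_t^*)}=\frac{W_t^2}{\pi_t}.$$

We may assume that $G_k>0$. Then all earlier $G_t$ are positive, and

$$\frac1{G_t}-\frac1{G_{t-1}}\geqslant\frac{G_{t-1}-G_t}{G_{t-1}^2}\geqslant\frac1{4\Gamma^2\pi_t}.$$

Summing over $t\leqslant k$ and using the arithmetic–geometric mean inequality gives $G_k\leqslant4\Gamma^2k^{-2r}Z_k$.

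*The moment bound.* Let $\psi\geqslant0$ be a nonrandom function. Given the data and the earlier draws, the expectation of $\omega_t^2\psi(x_t^*)$ is at most

$$W_t^{2-a}\frac1M\sum_jw_t(z_j)^{a-2}\psi(z_j)\leqslant|\psi|_{a/2,M},$$

by Hölder's inequality. Jensen's inequality then gives

$$E\{\omega_t^2\psi(x_t^*)\}\leqslant|\psi|_{a/2}\leqslant|\psi|_{b/2}.\tag{A2}$$

Project the functions $\omega_tR_{x_t^*}$ $(t\leqslant k)$ onto the $Q$-orthogonal complement of $\mathcal N_J$. Let $\alpha_1\geqslant\cdots\geqslant\alpha_k$ be the eigenvalues of their Gram matrix under $Q$. Gram–Schmidt orthogonalization shows that $\prod_t\pi_t=\prod_l\alpha_l$. By the Eckart–Young theorem, any subspace $U\supset\mathcal N_J$ of dimension at most $m_0+i$ satisfies

$$\sum_{l>i}\alpha_l\leqslant\sum_{t=1}^k\omega_t^2\min_{h\in U}Q(R_{x_t^*}-h).\tag{A3}$$

To choose $U$, let $\tilde R_z=\sum_{\nu>m_0}\rho_\nu^{-1}\phi_\nu(z)\phi_\nu\in\mathcal H$. If $h\in\mathcal H_J$ and $h_1=\cdots=h_{m_0}=0$, then $J(\tilde R_z,h)=h(z)=J(R_z,h)$. These functions $h$ form a closed subspace of codimension at most $m_0$ in $\mathcal H_J$. Hence every $R_z-\tilde R_z$ lies in one fixed space $U_0\supset\mathcal N_J$ of dimension at most $2m_0$.

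Let $i_0=\max(m_0,1)$. For $i_0\leqslant i\leqslant k$, take $U=U_0+\operatorname{span}\{\phi_1,\ldots,\phi_i\}$, which has dimension at most $m_0+i$, and put $\mu=i^{-r}$. Then $\lambda\leqslant\mu$, and $\mu\rho_\nu\geqslant\beta$ for $\nu>i$. Consequently

$$\min_{h\in U}Q(R_z-h)\leqslant\frac32\sum_{\nu>i}\frac{1+\lambda\rho_\nu}{\rho_\nu^2}\phi_\nu(z)^2\leqslant C\mu^2\ell_\mu(z).$$

By (A2), (A3) and Condition 3, $E(1_{\mathcal E}\sum_{l>i}\alpha_l)\leqslant Cki^{1-2r}$. Taking $i=\lfloor l/2\rfloor$ and using the ordering of the eigenvalues gives

$$E(\alpha_l1_{\mathcal E})\leqslant Ckl^{-2r}\qquad(2i_0\leqslant l\leqslant k).\tag{A4}$$

For $l<2i_0$, Condition 1 gives $\|R_z\|_1^2\leqslant CJ(R_z)=CR_z(z)\leqslant C\ell_1(z)^{1/2}\|R_z\|_1$. Thus $Q(R_z)\leqslant C\ell_1(z)$. Bounding $\alpha_l$ by the trace and applying (A2) extends (A4) to these $l$. Hölder's inequality now yields

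$$E(Z_k1_{\mathcal E})\leqslant k^{2r-1}\prod_{l=1}^k\{E(\alpha_l1_{\mathcal E})\}^{1/k}\leqslant Ck^{2r}(k!)^{-2r/k}\leqslant Ce^{2r}.\qquad∎$$

### A·3. *Proof of Lemma 2*

Condition on the predictors. Consider the reference rule that selects $z_j$ at stage $t$ with probability proportional to $v_t(z_j)^{a/2}$. Given the earlier indices, this probability does not depend on the errors. Both rules exhaust the pool under the same condition, namely that all $v_t(z_j)$ vanish.

For $v_t>0$ we have $w_t^2=(v_t/n)(1+nu_t^2/v_t)$, and $w_t^2\geqslant v_t/n$ at every candidate. The probability of the selected index under our rule is therefore at most $(1+n\Delta_t)^{a/2}$ times its reference probability. For a path of $k$ indices, the ratio is at most $\exp(aL_k/2)$. Summing over paths gives

$$E\exp\{\Xi_k/(4\sigma_1^2)-aL_k/2\}\leqslant\bar E\exp\{\Xi_k/(4\sigma_1^2)\},$$

where under $\bar E$ the path follows the reference rule and is independent of the errors.

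Let $\Pi$ be a fixed orthogonal projection and let $\mathcal G$ be a standard Gaussian vector independent of $\epsilon$. By Condition 4,

$$E\exp\left(\frac{\epsilon^{\mathrm T}\Pi\epsilon}{4\sigma_1^2}\right)=E\exp\left(\frac{\mathcal G^{\mathrm T}\Pi\epsilon}{2^{1/2}\sigma_1}\right)\leqslant E\exp\left(\frac{\mathcal G^{\mathrm T}\Pi\mathcal G}4\right)=2^{\operatorname{rank}(\Pi)/2}.$$

The projection defining $\Xi_k$ has rank at most $m_0+k+1$. Hence

$$E\sum_{k\geqslant0}\exp\left(\frac{\Xi_k}{4\sigma_1^2}-\frac{aL_k}2-\frac{5k}4\right)\leqslant2^{(m_0+1)/2}\sum_{k\geqslant0}(2^{1/2}e^{-5/4})^k<\infty.$$

Take $Y_0$ to be $4\sigma_1^2$ times the positive part of the logarithm of the random sum on the left, and apply Markov's inequality. ∎

### A·4. *Proof of Theorem 2*

We work on $\mathcal E$ and on the event used in Lemma A2; both have probability tending to one. For $h\in\mathcal H$,

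$$\mathrm{PLS}(f+h)-\mathrm{PLS}(f)=Q(h)-2(\epsilon,h)_n-2\{(\eta_0-f,h)_n-\lambda J(f,h)\}.\tag{A5}$$

The term in braces is at most $D^{1/2}Q(h)^{1/2}$ in absolute value, where

$$D=2(\eta_0-f,\eta_0-f)_n+4B_\lambda(f)=O_p(A).$$

*An upper bound for $F_k$.* Apply (A5) with $h=\tilde f-f$ from Lemma A2. Since $\lambda\leqslant q^{-r}$, we have $Q(h)=O_p(q^{-2r}\Omega^2)$. Given the predictors, $(\epsilon,h)_n$ has mean zero and variance at most $\sigma^2Q(h)/n$. Therefore $\mathrm{PLS}(\tilde f)-\mathrm{PLS}(f)=O_p(A)$. By Lemma 1 there is a single random variable $T=O_p(1)$ such that $4D\leqslant TA$ and

$$F_k-\mathrm{PLS}(f)\leqslant TA\{1+(q/k)^{2r}Z_k\}\qquad(1\leqslant k\leqslant q).\tag{A6}$$

*A lower bound for $F_k$.* For $h=\hat\eta_{(k)}-f$ we have $|(\epsilon,h)_n|\leqslant(\Xi_k/n)^{1/2}Q(h)^{1/2}$. Using $2xy\leqslant4x^2+y^2/4$ twice in (A5) gives

$$\tfrac12Q(\hat\eta_{(k)}-f)\leqslant F_k-\mathrm{PLS}(f)+4\Xi_k/n+TA\qquad(k\geqslant0).\tag{A7}$$

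*Part* (i). Every $h\in\mathcal H$ satisfies

$$(\epsilon,h)_n^2\leqslant2Q(h)\sum_\nu\frac{(\epsilon,\phi_\nu)_n^2}{1+\lambda\rho_\nu}.$$

The sum has expectation $\sigma^2n^{-1}|\ell_\lambda|_1\leqslant Cn^{-1}\lambda^{-1/r}$. So (A7) also holds with $\Xi_k/n$ replaced by a term that is $O_p(n^{-1}\lambda^{-1/r})$. Since $F_{n^*}\leqslant F_q$, the claim follows from (A6) with $k=q$.

*Part* (ii). The main step is to show that $L_q=O_p(nA)$. Put $Y=(2TnA+4\Xi_q)/q$. For $1\leqslant k\leqslant q$, (A6) and (A7) give

$$F_k-F_q\leqslant TA\{2+(q/k)^{2r}Z_k\}+4\Xi_q/n,$$

and hence

$$1+n(F_k-F_q)/k\leqslant(q/k)^{2r+1}(1+Z_k)(1+Y).$$

By concavity of the logarithm,

$$\sum_{k<t\leqslant\min(2k,q)}\log(1+n\Delta_t)\leqslant k\log\{1+n(F_k-F_q)/k\}\leqslant k\{(2r+1)\log(q/k)+Z_k+\log(1+Y)\}.$$

We sum this over $k=1,2,4,\ldots$ with $k<q$, which accounts for all $t$ from $2$ to $q$. Over these $k$,

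$$\sum k<2q,\qquad\sum k\log(q/k)\leqslant Cq,\qquad E\Big(1_{\mathcal E}\sum kZ_k\Big)\leqslant Cq.$$

For $t=1$ we have $\Delta_1\leqslant F_0\leqslant n^{-1}\sum_iy_i^2=O_p(1)$, so $\log(1+n\Delta_1)=O_p(\log n)=O_p(q)$. Thus

$$L_q\leqslant O_p(q)+2q\log(1+Y).$$

For any $\vartheta\in(0,1]$, $\log(1+Y)\leqslant\log(1/\vartheta)+\vartheta Y$. Take $\vartheta=\min\{1,(32a\sigma_1^2)^{-1}\}$. Since $q\leqslant nA$, Lemma 2 gives

$$L_q\leqslant O_p(nA)+8\vartheta\Xi_q\leqslant O_p(nA)+L_q/2.$$

Therefore $L_q=O_p(nA)$, and Lemma 2 gives $\Xi_q=O_p(nA)$. Substituting this and (A6) into (A7) with $k=q$ proves the first bound. The second follows because $V(f-\eta_0)\leqslant A$.

*Part* (iii). Since $a\geqslant2$ and $\kappa\geqslant20a\sigma_1^2$, Lemma 2 gives $4\Xi_k\leqslant\kappa(k+L_k)/2+4Y_0$ for all $k$. By (A7) and the definition of $\hat k$,

$$\frac12Q(\hat\eta_{(\hat k)}-f)+\frac\kappa{2n}(\hat k+L_{\hat k})\leqslant F_q-\mathrm{PLS}(f)+\frac\kappa n(q+L_q)+\frac{4Y_0}n+TA.$$

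The right-hand side is at most $O_p(A)$, by (A6) and the proof of (ii). ∎

### A·5. *Proofs of the corollaries*

For Corollary 1, note that $n\lambda^{2/r}\to\infty$ because $M\leqslant n$. Take $q=\min(n^*,\lfloor\lambda^{-1/r}\rfloor)\asymp\lambda^{-1/r}$, and let

$$f=\sum_{\lambda\rho_\nu\leqslant1}V(\eta_0,\phi_\nu)\phi_\nu,\qquad g=\sum_{\lambda\rho_\nu\leqslant1}\rho_\nu V(\eta_0,\phi_\nu)\phi_\nu,\qquad\Omega=|g|_2.$$

Then $g$ is a source of $f$. By (10), $\Omega^2\leqslant C\lambda^{p-2}$ and $\|f-\eta_0\|_\lambda^2\leqslant C\lambda^p$, and by (9), $B_\lambda(f)\leqslant C\lambda^p$. Since $c\leqslant b$ and $\|g\|_\lambda^2\leqslant2\Omega^2$, (8) gives $q|g|_c^2\leqslant C\lambda^{-2/r}\Omega^2\leqslant M\Omega^2$ for large $n$. Theorem 2(i) and the triangle inequality complete the proof.

For Corollary 2, inequality (12) is equivalent to $(sr+1)(2r-\theta)>4r$. It implies that $sr+1>2$, so $\log n\leqslant q\leqslant\lambda^{-1/r}$ for large $n$. It also implies that $\lambda^{2-\theta/r}=o(q^{-2r})$. Moreover, $n\lambda^{2/r}=\log n$.

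Take $f$ and $g$ from the definition of $\mathcal F_{a,s}$ at $\mu=q^{-r}$, with $\Omega=|g|_\tau$. By (9), $A\leqslant q/n+Cq^{-sr}$, and Theorem 2(ii) and (iii) apply. ∎

### A·6. *Proof of Theorem 3*

In this subsection $\|\cdot\|_{L_\tau}$ refers to Lebesgue measure.

*The conditions.* Here $\mathcal H$ is the Sobolev space $W_2^m(\mathcal X)$, and Condition 1 follows from its compact embedding in $L_2$. The Sobolev interpolation inequality (Adams & Fournier, 2003, Theorem 5.8) gives

$$|h|_\infty^2\leqslant C\{(V+J)(h)\}^{1/r}V(h)^{1-1/r}\leqslant C\mu^{-1/r}\|h\|_\mu^2.$$

This is Condition 3 with $b=\infty$. Condition 2 follows because $\nu/2\leqslant|\ell_{1/\rho_\nu}|_1\leqslant C\rho_\nu^{1/r}$ whenever $\rho_\nu\geqslant1$. With $b=\infty$, the parameter $\theta$ agrees with that of § 4·1, and $\tau=2/(1+\theta)$ and $c=2$.

*Part* (i). Put $\mu=q^{-r}$ and $\Omega_0=\mu^{s/2-1}$. For $s<2$, the space $H^{ms}_{\tau_s}$ is the complex interpolation space $[L_2,W_\tau^{2m}]_{s/2}$, which embeds in the real interpolation space $(L_2,W_\tau^{2m})_{s/2,\infty}$ (Bergh & Löfström, 1976, Theorems 6.4.5 and 4.7.1). So each $\eta_0\in\mathcal W$ admits $f_1$ with

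$$\|\eta_0-f_1\|_{L_2}\leqslant C\mu\Omega_0,\qquad\|f_1\|_{W_\tau^{2m}}\leqslant C\Omega_0.$$

For $s=2$, take $f_1=\eta_0$. After multiplying by a fixed smooth cut-off function equal to one on $\mathcal X_0$, we may assume that $f_1$ is supported in a fixed compact subset of $\mathcal X$. Also $V(\eta_0)\leqslant C$, by Sobolev embedding.

Let $\varphi$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\ldots,2m-1$. Put $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$, where $\delta^{4m-d\theta}=\mu^2$. Define $f=f_1*\varphi_\delta$ and $g_0=(-\nabla^2)^mf_1$. For large $n$, $f$ is smooth with compact support in $\mathcal X$, and it has the source $g=(g_0*\varphi_\delta)/f_X$. Young's inequality gives

$$|g|_\tau\leqslant C\Omega_0,\qquad|g|_2^2\leqslant C\delta^{-d\theta}\Omega_0^2=Cq^{2r\theta/(2r-\theta)}\Omega_0^2.$$

The moment conditions on $\varphi$, Plancherel's theorem, Hölder's inequality and the Hausdorff–Young inequality give

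$$\|f-f_1\|_{L_2}^2\leqslant C\int\min(\delta^{4m},|t|^{-4m})|\hat g_0(t)|^2\,\mathrm dt\leqslant C\delta^{4m-d\theta}\|\hat g_0\|_{L_a}^2\leqslant C\mu^2\Omega_0^2,$$

where $\hat g_0$ is the Fourier transform of $g_0$.

Both $2$ and $1+2r\theta/(2r-\theta)$ are smaller than $3$ and, by (12), smaller than $sr+1$. Hence $M/q^2\to\infty$, and with $\Omega=C\Omega_0$ we have $q|g|_2^2\leqslant M\Omega^2$ for large $n$. As in the proof of Corollary 2, the remaining assumptions of Theorem 2(ii) and (iii) hold, and $A\leqslant q/n+Cq^{-sr}$.

*Part* (ii). Choose $N\asymp n^{1/(s'r+1)}$ disjoint cubes in $\mathcal X_0$ with side $\delta\asymp N^{-1/d}$. In the $j$th cube place a rescaled copy $\psi_j$ of a fixed smooth bump, with height a small multiple of $\delta^{ms-d/\tau_s}$. Then $\psi_j\in\mathcal W$ and

$$V(\psi_j)\asymp\delta^{2ms-2d/\tau_s+d}\asymp N^{-s'r}\asymp N/n.$$

The functions $\bar\psi_j=\psi_j/V(\psi_j)^{1/2}$ are orthonormal under $V$. Put

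$$l_{ij}=V(l_i,\bar\psi_j),\qquad\beta_j=\sum_i\bar\psi_j(x_i)l_{ij},\qquad S_j=\sum_i\bar\psi_j(x_i)^2.$$

Condition on the predictors and the $l_i$. When $\eta_0=\psi_j$, Bessel's inequality shows that the conditional mean of $V(\tilde\eta-\psi_j)$ is at least

$$V(\psi_j)(1-\beta_j)^2+\sigma^2\sum_{j'=1}^N\sum_{i=1}^nl_{ij'}^2.\tag{A8}$$

By Markov's inequality, $\sum_jS_j\leqslant2nN$ with probability at least $1/2$. On this event there are two cases. If $\beta_j\leqslant1/2$ for at least half of the indices, the first term of (A8) is at least $V(\psi_j)/4$ for those indices. Otherwise, at least half of the indices have $\beta_j>1/2$, and hence $\sum_il_{ij}^2\geqslant1/(4S_j)$. The Cauchy–Schwarz inequality then shows that the second term of (A8) is at least $\sigma^2N/(32n)$.

In either case, (A8) is at least $2c_0n^{-s'r/(s'r+1)}$ for at least half of the indices, for a suitable $c_0>0$.

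Conditionally, $V(\tilde\eta-\psi_j)$ is a sum of squares of Gaussian variables. By Minkowski's inequality, its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half of its mean with probability at least $1/12$. The probability in the theorem, averaged over $\eta_0\in\{\psi_1,\ldots,\psi_N\}$, is therefore at least $(1/2)(1/2)(1/12)=1/48$. ∎
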